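# Model-Targeted Data Poisoning Attacks against Constrained Learning Models with Optimal Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** A model-targeted poisoning attack perturbs training data so that a learner returns a prescribed model. For constrained learners, Wang et al. (2025) proved that semi-derivative descent converges linearly when the attack objective is strongly convex with bounded second directional derivatives. We show that, in their setting, strong convexity is impossible once the data have more coordinates than the model has parameters. We then remove both assumptions, as well as linear independence of the active constraints. Our only condition on the objective is a Polyak–Łojasiewicz inequality, which is necessary for their contraction estimate. A new method, basis descent, converges to the target superlinearly. With Lipschitz Hessians, it reaches relative accuracy $\varepsilon$ in $O(\chi+\log\log(1/\varepsilon))$ retrainings, where $\chi$ is an explicit condition number. Each iteration solves at most $(m+1)^p$ convex programs, for $m$ constraints and $p$ parameters. The retraining count is optimal for deterministic local methods, and the order of the exponent $p$ is optimal under the Exponential Time Hypothesis. Any method that relies on semi-derivatives alone can need exponentially many retrainings, even when $p=2$.

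**Keywords:** Data poisoning attack · Bi-level optimization · Lipschitz continuity · Polyak–Łojasiewicz inequality

## Nomenclature

| Symbol | Meaning |
|---|---|
| $x\in\mathbb R^d$, $\bar x$, $x^k$ | data, clean data, $k$th iterate |
| $y\in\mathbb R^p$, $y^*$ | model parameters, target model |
| $\Omega$ | set of data the attacker may produce |
| $S(x)$ | model trained on $x$ |
| $f(x)$, $G(x)$ | $\lVert S(x)-y^*\rVert$ and its square |
| $\lvert\nabla G\rvert(x)$ | slope of $G$ at $x$ within $\Omega$ |
| $B(z)$, $B_A(z)$ | constraint Jacobian $\nabla_y g$ at $z=(x,y)$, and its rows indexed by $A$ |

## 1 Introduction

Learning models in intelligent transportation systems (ITS) are fitted to data that road users supply, and they often carry physical constraints. To judge how exposed such a model is, one needs to know whether a bounded change of the data can steer it to a chosen target, and at what cost.

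Wang et al. (2025) posed this question as the minimization of $G(x)=\|S(x)-y^*\|^2$. They compute the semi-derivative of $S$ under linear independence of the active constraint gradients (LICQ) and the strong second-order sufficient condition (SSOSC). Their main result, Theorem 2, gives
$$G(x^k)\le(1-\sigma/L)^kG(\bar x)\tag{1}$$
for semi-derivative descent. It assumes that $S$ is Lipschitz, that the target is attainable, and that $G$ is $\sigma$-strongly convex with second directional derivatives bounded by $L$.

Our first motivation is the scope of this theorem. Strong convexity forces $d\le p$ (Proposition 1), whereas a training set is normally much larger than the model. The quadratic upper bound used in its proof cannot hold across a kink of a convex function. LICQ fails whenever more than $p$ constraints are active.

Our second motivation is the method. Once convexity and smoothness are dropped, the semi-derivative carries too little information, and no choice of step size can repair this (Theorem 2).

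We therefore linearize the learner's optimality conditions on every well-conditioned set of constraints, including sets that are not yet active. The key fact is that Lipschitz stability of the *primal* solution makes these sets sufficient, even when the multipliers are nonunique and jump. The outcome is Theorem 1.

| | Wang et al., Theorem 2 | Theorem 1 below |
|---|---|---|
| Objective $G$ | strongly convex, bounded second derivatives | slope inequality only |
| Learner | LICQ and SSOSC | Lipschitz stable, possibly degenerate |
| Dimensions | $d\le p$ | arbitrary |
| Rate, $C^2$ learner | linear | linear and superlinear |
| Iterations, Lipschitz Hessians | $O(\frac L\sigma\log\frac1\varepsilon)$ | $O(\chi+\log\log\frac1\varepsilon)$ |

## 2 Related Works

Suya et al. (2021), Koh et al. (2022) and Lu et al. (2023) study model-targeted attacks that add points to the training set. For bounded perturbations of existing points, Sosnin et al. (2026) use mixed-integer programming. In bi-level optimization with a constrained lower level, the guarantees of Kornowski et al. (2024) and Solla and Royset (2026) concern Goldstein or Clarke stationarity. Such points need not attain the target under our assumptions.

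The Polyak–Łojasiewicz (PL) inequality is a standard substitute for strong convexity when the objective is smooth (Karimi et al., 2016). For smooth equations, the modified Gauss–Newton method of Nesterov (2007) has a phase of constant decrease followed by a quadratic phase. Yudin and Gasnikov (2026) give lower bounds for that setting, and report one of order $\chi+\log\log(1/\varepsilon)$ due to Shi and Wang. Our passage from a one-step estimate to a rate follows Nesterov, and uses slopes as in Drusvyatskiy et al. (2021). Those analyses start from a uniformly accurate model of the objective. Our contribution is to obtain the needed estimate for a degenerate constrained learner, with polynomially many convex programs when $p$ is fixed.

Enumerating lower-level bases is classical for linear bi-level programs (Deng, 1998). Piecewise linearization is also used for complementarity constraints (Luo et al., 1996; Kirches et al., 2022; Nurkanović, 2026), where it yields stationarity or local rates in a space that includes the multipliers. Without LICQ, that space has local minima which are not local minima of the bi-level problem (Dempe and Dutta, 2012). Our guarantees concern $G$ itself. Lemma 1 is related to the Lipschitz modulus formulas of Cánovas et al. (2008) for linear programs, and to the bounded extreme point property of Gfrerer and Mordukhovich (2015).

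The lower bounds adapt the chain construction of Carmon et al. (2020) and the hidden channel of Kornowski and Shamir (2022). Tian and So (2025) prove related hardness results for testing stationarity.

## 3 Background and Problem Formulation

### 3.1 Bi-level Model of the Attack

All norms are Euclidean unless marked otherwise. The learner solves
$$\min_{y\in\mathbb R^p} g_0(x,y)\quad\text{s.t.}\quad g_i(x,y)\le0\ \ (1\le i\le r),\qquad g_i(x,y)=0\ \ (i\in E),\tag{2}$$
where $E=\{r+1,\dots,m\}$. Its solution is $S(x)$. Write $g=(g_1,\dots,g_m)$ and $\mathcal L=g_0+\langle\lambda,g\rangle$. The attacker solves
$$\min_{x\in\Omega}\ G(x)=\|S(x)-y^*\|^2,\qquad \Omega=\{x\in X:\|x-\bar x\|\le\delta\},$$
starting from $\bar x\in\Omega$. We put $f=\sqrt G$.

**Definition 1 (Slope).** For $x\in\Omega$, let
$$|\nabla G|(x)=\limsup_{x'\to x,\ x'\in\Omega}\frac{\max\{0,G(x)-G(x')\}}{\|x-x'\|}.$$
The point $x$ is *stationary* if its slope is zero.

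If $\Omega$ is convex and $G$ is semi-differentiable, the slope is the best rate of decrease $-DG(x)(\Delta x)$ over feasible unit directions, or zero if none decreases $G$. The step of Wang et al. thus has length $|\nabla G|(x)/L$.

### 3.2 Why the Semi-derivative Is Not Enough

The semi-derivative ignores every inactive constraint, however small its slack. The radius on which it approximates $S$ therefore shrinks to zero near a kink. Linearizing all constraints at the current multiplier is not enough either. Without LICQ the multiplier can jump, and the Hessian of $\mathcal L$ can jump with it.

## 4 Lipschitz Stability of the Model Solution and Basis Descent

For $\pi=(v,u)\in\mathbb R^p\times\mathbb R^m$, the *perturbed learner* is (2) with $g_0$ replaced by $g_0-\langle v,y\rangle$ and $g$ replaced by $g-u$. A *KKT point* is a vector $y$ that satisfies the Karush–Kuhn–Tucker conditions with some multiplier.

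**Assumption A.** The set $\Omega$ is compact and convex, and $g_0,\dots,g_m$ are $C^2$.

**Assumption B.** The mapping $S$ is single-valued and $K$-Lipschitz on $\Omega$. There are $\kappa,\rho>0$ such that, for $x\in\Omega$ and $\|\pi\|\le\rho$, the perturbed learner has exactly one KKT point $S(x,\pi)$ within distance $\kappa\rho$ of $S(x)$. Moreover, $S(x,0)=S(x)$ and $S(x,\cdot)$ is $\kappa$-Lipschitz.

Convexity of $\Omega$ is also used in the proof of (1). Assumption B follows from the conditions of Wang et al. by Proposition 1. It places no condition on the multipliers.

### 4.1 Well-Conditioned Bases of the Learning Model

**Lemma 1.** *Let Assumptions A and B hold, let $x\in\Omega$, and put $z=(x,S(x))$. There are a set $A\supseteq E$ of active constraints and a multiplier supported on $A$ such that*
$$\|B_A(z)^\top w\|\ge\|w\|/\kappa\qquad\text{for all }w\in\mathbb R^A.$$

*Proof: see Appendix A.1.*

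**Definition 2 (Basis).** A *basis* at $z=(x,S(x))$ is a set $A$ with $E\subseteq A\subseteq\{1,\dots,m\}$ and $\|B_A(z)^\top w\|\ge\|w\|/(2\kappa)$ for all $w$. Its *reference multiplier* $\lambda^A$ minimizes $\|\nabla_y\mathcal L(z,\lambda)\|$ over all $\lambda$ supported on $A$.

The constraints in a basis need not be active. A basis has at most $p$ elements, so there are at most $(m+1)^p$ bases.

### 4.2 Basis Descent

Define
$$F(z,\lambda)=(\nabla_y\mathcal L(z,\lambda),\,g(z)),\qquad C_A=\{(0,s): s_i=0\ (i\in A),\ s_i\le0\ (i\notin A)\}.$$
Let $Z$ be the convex hull of $\{(x,y):x\in\Omega,\ \|y-S(x)\|\le\kappa\rho\}$, and let $\Lambda=2\kappa\max_{x\in\Omega}\|\nabla_yg_0(x,S(x))\|$. By compactness, there are $L_1$, $L_2$ and $\omega$ such that the following hold on $Z$ for all $\|\lambda\|\le\Lambda$:

- $\nabla_y\mathcal L(\cdot,\lambda)$ is $L_1$-Lipschitz and $B$ is $L_2$-Lipschitz.
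- $\nabla_zF(\cdot,\lambda)$ has modulus of continuity $\omega$, where $\omega$ is nondecreasing, positive on $(0,\infty)$, and $\omega(0+)=0$.

Put $K_1=1+K$ and, reading $1/0$ as $\infty$,
$$\eta_0=\min\Big\{\frac{\kappa\rho}{2K},\frac1{2\kappa L_2K_1}\Big\},\qquad e(t)=2\kappa\Big(\int_0^{K_1t}\omega(s)\,ds+2\kappa L_1L_2K_1^2t^2\Big).$$
The function $e$ is convex and increasing, and $e(t)=o(t)$ as $t\to0$. If the Hessians of the $g_i$ are Lipschitz on $Z$, we may take $\omega(t)=Mt$. Then
$$e(t)=\beta t^2,\qquad \beta=\kappa K_1^2(M+4\kappa L_1L_2).$$

At $x=x^k$, let $y=S(x)$, $z=(x,y)$ and $\Delta z=(\Delta x,\Delta y)$. Each basis $A$ defines a convex program in $(\Delta z,\lambda,\eta)$:
$$\begin{aligned}
\min\quad&\|y+\Delta y-y^*\|+\kappa\operatorname{dist}\big(F(z,\lambda)+\nabla_zF(z,\lambda^A)\Delta z,\ C_A\big)+\tfrac32e(\eta)\\
\text{s.t.}\quad&x+\Delta x\in\Omega,\qquad\|\Delta x\|\le\eta\le\eta_0,\qquad\|\Delta y\|\le K\eta,\\
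&\|\lambda-\lambda^A\|\le2\kappa L_1K_1\eta,\qquad\lambda_i=0\ (i\notin A),\qquad\lambda_i\ge0\ (i\le r).
\end{aligned}\tag{3}$$
*Basis descent* selects a basis with the least optimal value and sets $x^{k+1}=x^k+\Delta x$. It stops if $G(x^k)=0$. One step competes with every feasible data set in a ball of fixed radius, however many kinks the ball contains.

**Lemma 2.** *Under Assumptions A and B, the step is well defined. For every $x'\in\Omega$ with $\|x'-x^k\|\le\eta_0$,*
$$f(x^{k+1})+e(\|x^{k+1}-x^k\|)\le f(x')+2e(\|x'-x^k\|).\tag{4}$$

*Proof: see Appendix A.1.*

### 4.3 Convergence of Basis Descent

**Assumption C.** There is $\sigma>0$ such that, with $\mu=\sqrt{\sigma/2}$,
$$|\nabla G|(x)^2\ge2\sigma G(x)\tag{5}$$
for all $x$ in $U=\{x\in\Omega:\ G(x)\le G(\bar x),\ \|x-\bar x\|\le4f(\bar x)/\mu\}$.

The method does not need to know $\sigma$. Let $\bar\eta$ be the largest $t\in(0,\eta_0]$ with $e(t)\le\mu t/4$, and define
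$$\chi=\max\{1,\ f(\bar x)/(\mu\bar\eta)\}.$$

**Theorem 1.** *Let Assumptions A and B hold, and start basis descent at $x^0=\bar x$.*

*(a) The iterates lie in $\Omega$, the values $G(x^k)$ do not increase, and every accumulation point is stationary.*

*(b) Under Assumption C, the iterates converge to some $x^*\in\Omega$ with $S(x^*)=y^*$, along a path of length at most $4f(\bar x)/\mu$. Moreover,*
$$G(x^k)\le\Big(1-\frac1{2\chi}\Big)^{2k}G(\bar x)\qquad\text{and}\qquad G(x^{k+1})=o(G(x^k)).$$

*(c) If in addition $\omega(t)=Mt$, then $\chi=\max\{1,\ f(\bar x)/(\mu\eta_0),\ 8\beta f(\bar x)/\sigma\}$, the convergence is quadratic, and*
$$G(x^{\lceil2\chi\rceil+j})\le4^{\,1-2^j}G(\bar x)\qquad(j\ge0).$$
*Hence, for $0<\varepsilon<1$, we have $G(x^k)\le\varepsilon G(\bar x)$ after $\lceil2\chi\rceil+\lceil\log_2\log_4(4/\varepsilon)\rceil$ iterations.*

*Proof: see Appendix A.2.*

We next compare hypotheses. Call the learner *regular* if three conditions hold at every $(x,S(x))$ with $x\in\Omega$: the Mangasarian–Fromovitz condition, the constant rank condition jointly in $(x,y)$, and SSOSC for every multiplier. LICQ and SSOSC together imply regularity.

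**Proposition 1.** *Let Assumption A hold, and let $S$ be single-valued and $K$-Lipschitz.*

*(i) A regular learner satisfies Assumption B.*

*(ii) If $y^*$ is attainable and $G$ is $\sigma$-strongly convex, then (5) holds on $\Omega$.*

*(iii) If a feasible step of length $|\nabla G|(x)/L$ multiplies $G(x)$ by at most $1-\sigma/L$, then (5) holds at $x$ with $\sigma^2/(8K^2)$ in place of $\sigma$.*

*(iv) If the learner is regular, $\Omega$ has an interior point, $y^*$ is attainable and $G$ is strongly convex, then $d\le p$.*

*Proof: see Appendix A.3.*

**Remark.** By (i) and (ii), Theorem 1(b) covers the setting of (1). By (iii), a PL inequality is necessary for (1) to hold from every starting point. We claim no general ordering between $\chi$ and $L/\sigma$. When (5) holds on all of $\Omega$, however, replacing $x^{k+1}$ by a better feasible point preserves our bounds on $G$. One may therefore compute both methods' steps and keep the better one.

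For almost every target, even Assumption C is unnecessary for the quadratic rate.

**Corollary 1.** *Let Assumptions A and B hold, with polynomial $g_i$, semialgebraic $\Omega$ and $\omega(t)=Mt$. For Lebesgue-almost every $y^*\in\mathbb R^p$, the following is true. If no stationary point has $0<G\le G(\bar x)$, then the iterates converge to data that induce $y^*$, and $G(x^{k+1})=O(G(x^k)^2)$.*

*Proof: see Appendix A.3.*

## 5 Implementing Basis Descent for Data Poisoning Attack

An iteration costs one retraining and at most $(m+1)^p$ convex programs. Pseudocode is in Appendix B.

### 5.1 Optimality of the Cost

Consider methods that know $\Omega$, $y^*$ and the constants above, and that name points $x^0=\bar x,x^1,\dots$ of $\Omega$ in turn.

- A method is *learner-local* if what it learns at $x^k$ depends only on $g_0,\dots,g_m$ for data arbitrarily close to $x^k$. Basis descent is learner-local.
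- A method is *solution-local* if what it learns depends only on $S$ arbitrarily close to $x^k$. This class contains semi-derivative descent, as well as subgradient, bundle, gradient-sampling and randomized-smoothing methods applied to $G$.

An *instance* below satisfies Assumptions A–C with $\omega(t)=Mt$, and $C$ is an absolute constant.

**Theorem 2.**

*(a) Fix $k\ge1$ and a deterministic learner-local method. There is an instance with $\chi\le Ck$ on which $G(x^j)>G(\bar x)/2$ for all $j\le k$. There is also an instance with $\chi\le C$ on which $G(x^j)\ge2^{-C2^k}G(\bar x)>0$ for all $j\le k$.*

*(b) Fix $d$ and a randomized solution-local method. There is an instance with $p=2$, $m=2d+2$ and $\chi\le Cd^4$ on which, with probability at least $1/2$, none of the first $\lfloor\exp(d/8)/4\rfloor$ points satisfies $G\le G(\bar x)/2$.*

*(c) Consider instances in which $\Omega$ is a cube and the $g_i$ are affine, with rational coefficients of total encoding length $N$. Unless the Exponential Time Hypothesis fails, no algorithm finds $x\in\Omega$ with $G(x)\le G(\bar x)/2$ in time $c(p)(N\chi)^{o(p)}$, for any function $c$.*

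*Proof: see Appendix C.*

On the instances in (b), basis descent solves $O(d^6+d^2\log\log(1/\varepsilon))$ convex programs in total. This separates it exponentially from every solution-local method. Part (a) has the order known for smooth equations. We prove it to confirm that it holds under exactly our assumptions.

### 5.2 Examples

**A degenerate kink.** The learner $\min\{y:y\ge x,\ y\ge-x\}$ in Figure 1 of Wang et al. violates LICQ at $x=0$. For $|v|<1$, its perturbed solution is $\max\{x-u_1,-x-u_2\}$, so Assumption B holds.

**Hard-margin SVM.** Consider $\min\frac12\|y\|^2$ subject to $\langle x_i,y\rangle\ge1$, with the labels absorbed into the points $x_i$. Suppose that throughout $\Omega$ the constraints are feasible and any $p$ or fewer margin points are linearly independent. This allows any number of margin points. The learner is regular, so $S$ is Lipschitz by the result quoted in Appendix A.3, and Assumption B holds.

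For $a\in\mathbb R$ and skew-symmetric $W$, multiplying every point by $\exp(t(W-aI))$ multiplies the solution $y$ by $\exp(t(W+aI))$. Any unit velocity $h$ of $y$ is obtained with
$$a=\langle h,y\rangle/\|y\|^2,\qquad W=(hy^\top-yh^\top)/\|y\|^2,$$
and then $\|W-aI\|=1/\|y\|$. Hence $|\nabla f|(x)\ge\|S(x)\|/\|x\|$ at interior points with $f(x)>0$. Taking $\mu=\min_\Omega\|S(x)\|/\|x\|$, Assumption C holds for every target such that the closed ball of radius $4f(\bar x)/\mu$ about $\bar x$ lies in the interior of $\Omega$.

## 6 Concluding Remarks

A Lipschitz stable learner and a PL inequality suffice for a model-targeted attack to converge at the optimal rate of smooth equation solving. Convexity, differentiability and LICQ are all unnecessary.

Some limits remain. The method uses bounds on the learner's constants and exact solutions of (3). Like the iteration analyzed in (1), it may move many data points at once. Its cost is practical only for small $p$, and the slack variables of a soft-margin SVM count toward $p$. Theorem 2(c) shows that removing this dependence requires further structure. We report no numerical experiments.

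## Appendix A: Convergence of Basis Descent

### A.1 Bases and the One-Step Estimate

**Proof of Lemma 1.** Let $y=S(x)$. Given $w\in\mathbb R^E$, perturb only $u_E=tw$ for small $t>0$. The KKT point $y_t$ satisfies $g_E(x,y_t)=tw$ and $\|y_t-y\|\le\kappa t\|w\|$. A cluster point $h$ of $(y_t-y)/t$ solves $B_E(z)h=w$. Thus the rows of $B_E(z)$ are independent.

Choose a multiplier $\lambda$ with the fewest positive inequality components, and let $A$ consist of those indices and $E$. The rows of $B_A(z)$ are independent. Otherwise, a dependence among them would involve an inequality row, and moving $\lambda$ along it would give a multiplier with fewer positive inequality components.

Define $\pi_0$ by $v=0$, $u_A=0$ and small $u_i>0$ for $i\notin A$, with $\|\pi_0\|<\rho$. The point $y$ is still a KKT point, so $S(x,\pi_0)=y$. Given $w\in\mathbb R^A$, change $u_A$ to $tw$ and call the new KKT point $y_t$. Then $\|y_t-y\|\le\kappa t\|w\|$.

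For small $t$, the constraints outside $A$ are slack at $y_t$. Its multiplier is therefore supported on $A$, and it tends to $\lambda$ because the rows of $B_A(z)$ are independent. So the inequalities in $A$ keep positive multipliers, and $g_A(x,y_t)=tw$.

A cluster point $h$ of $(y_t-y)/t$ now satisfies $B_A(z)h=w$ and $\|h\|\le\kappa\|w\|$. Therefore
$$\|w\|^2=\langle B_A(z)^\top w,h\rangle\le\kappa\|w\|\,\|B_A(z)^\top w\|.\qquad\square$$

**Proof of Lemma 2.** Write $x=x^k$ and $\hat F=F(z,\lambda)+\nabla_zF(z,\lambda^A)\Delta z$.

*Linearization error.* At a feasible point of (3),
$$\|y+\Delta y-S(x+\Delta x)\|\le2K\eta\le\kappa\rho,\tag{6}$$
so $z+\Delta z\in Z$. Definition 2 gives $\|\lambda^A\|\le\Lambda$. Since $F$ is affine in $\lambda$,
$$\begin{aligned}F(z+\Delta z,\lambda)-\hat F={}&F(z+\Delta z,\lambda^A)-F(z,\lambda^A)-\nabla_zF(z,\lambda^A)\Delta z\\&+\big((B(z+\Delta z)-B(z))^\top(\lambda-\lambda^A),\,0\big).\end{aligned}$$
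Using $\|\Delta z\|\le K_1\eta$, we obtain
$$\|F(z+\Delta z,\lambda)-\hat F\|\le\int_0^{K_1\eta}\omega(s)\,ds+2\kappa L_1L_2K_1^2\eta^2=\frac{e(\eta)}{2\kappa}.\tag{7}$$

*Upper bound on the optimal value.* Put $\eta=\|x'-x\|$ and $z'=(x',S(x'))$. Take $A$ and $\lambda'$ from Lemma 1 at $x'$, so that $\|\lambda'\|\le\Lambda$. Since
$$\|B(z')-B(z)\|\le L_2K_1\eta\le1/(2\kappa),$$
the set $A$ is a basis at $z$. On the coordinates in $A$,
$$\lambda^A-\lambda'=-(B_A(z)^\top)^\dagger\,\nabla_y\mathcal L(z,\lambda'),$$
where $\dagger$ denotes the pseudoinverse. As $\nabla_y\mathcal L(z',\lambda')=0$, this vector has norm at most $2\kappa L_1K_1\eta$. Thus $(z'-z,\lambda',\eta)$ is feasible for (3).

The feasible sets are compact, so the least value $V$ over all bases is attained. Since $F(z',\lambda')\in C_A$, (7) gives
$$V\le f(x')+2e(\|x'-x\|).\tag{8}$$
In particular, $V\le f(x)$.

*Lower bound on the optimal value.* Let $(A,\Delta z,\lambda,\eta)$ attain $V$, and put $D=\operatorname{dist}(\hat F,C_A)$. From $V\le f(x)$ we get
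$$\kappa D+\tfrac32e(\eta)\le\|\Delta y\|\le\kappa\rho.$$
Let $\pi$ be $F(z+\Delta z,\lambda)$ minus its projection onto $C_A$. By (7), $\|\pi\|\le D+e(\eta)/(2\kappa)\le\rho$.

The inclusion $F(z+\Delta z,\lambda)-\pi\in C_A$ and the constraints on $\lambda$ make $y+\Delta y$ a KKT point for the data $x^{k+1}$ and the perturbation $\pi$. By (6) and Assumption B, it equals $S(x^{k+1},\pi)$. Hence
$$f(x^{k+1})\le\|y+\Delta y-y^*\|+\kappa\|\pi\|\le V-e(\eta)\le V-e(\|\Delta x\|).$$
Together with (8), this proves (4). $\square$

### A.2 Convergence Analysis

**Proof of Theorem 1.** Write $f_k=f(x^k)$ and $s_k=\|x^{k+1}-x^k\|$. If the method stops, extend the sequence as a constant.

(a) Feasibility is a constraint of (3), and (4) with $x'=x^k$ gives monotonicity. Let $x^\infty$ be an accumulation point, so that $f_k\downarrow f(x^\infty)$. Passing to the limit in (4) gives
$$f(x^\infty)\le f(x')+2e(\|x'-x^\infty\|)$$
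for all $x'\in\Omega$ near $x^\infty$. Since $e(t)=o(t)$, the slopes of $f$ and $G$ vanish at $x^\infty$.

(b) By (5), $|\nabla f|\ge\mu$ at the points of $U$ where $f>0$. We prove by induction that
$$\sum_{j<k}s_j\le4(f_0-f_k)/\mu.\tag{9}$$
Assume (9) and $f_k>0$, and put $t=\min\{\bar\eta,f_k/\mu\}$.

For $0<\mu'<\mu$, let $x'$ minimize $f+\mu'\|\cdot-x^k\|$ over the points of $\Omega$ within distance $t$ of $x^k$. Then $f(x')+\mu'\|x'-x^k\|\le f_k$, and (9) shows that $x'\in U$. If both $\|x'-x^k\|<t$ and $f(x')>0$, minimality would give $|\nabla f|(x')\le\mu'$, a contradiction. In either remaining case, $f(x')\le f_k-\mu't$.

Apply (4) and let $\mu'\uparrow\mu$. Convexity of $e$ gives $e(t)\le\mu t/4$, so
$$f_{k+1}+e(s_k)\le f_k-\mu t+2e(t)\le f_k-\mu t/2.\tag{10}$$

To close the induction, we show that $f_k-f_{k+1}\ge\mu s_k/4$. If $s_k\le2t$, this follows from (10). If $s_k>2t$, convexity gives $e(s_k)>2e(t)$. The first inequality in (10) then excludes $t=f_k/\mu$. So $t=\bar\eta<s_k\le\eta_0$, and maximality of $\bar\eta$ gives $e(s_k)>\mu s_k/4$. Again (10) applies. This proves (9).

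Since $\mu t\ge f_k/\chi$, (10) gives $f_{k+1}\le(1-1/(2\chi))f_k$. By (9), the iterates converge, and their limit has $f=0$.

While $f_k>\mu\bar\eta$, each step lowers $f$ by at least $\mu\bar\eta/2$. Hence $f_k\le\mu\bar\eta$ for all $k\ge k_0=\lceil2\chi\rceil$. For these $k$, (10) yields
$$f_{k+1}\le2e(f_k/\mu)=o(f_k).\tag{11}$$

(c) Here $\bar\eta=\min\{\eta_0,\mu/(4\beta)\}$, which gives the formula for $\chi$. Put $a_k=2\beta f_k/\mu^2$. Then $a_{k_0}\le1/2$, and (11) reads $a_{k+1}\le a_k^2$. Therefore $f_{k_0+j}\le2^{1-2^j}f_{k_0}$. Squaring completes the proof. $\square$

### A.3 Comparison of Assumptions

We use the following result of Kojima (1980) and Ralph and Dempe (1995). Suppose a $C^2$ parametric program satisfies the three conditions in our definition of regularity at a solution. Then, for all nearby parameters, it has exactly one KKT point in a fixed neighborhood of that solution. This point is a piecewise $C^1$ function of the parameter, so it is locally Lipschitz with a piecewise linear semi-derivative.

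**Proof of Proposition 1.** (i) Apply this result at each $x_0\in\Omega$, with parameter $(x,\pi)$. It gives a neighborhood $N_0$ of $x_0$, a radius $\rho_0$ for $\pi$, a Lipschitz constant $\kappa_0$, and a uniqueness neighborhood $V_0$ of $S(x_0)$. Shrink $N_0$ so that, for all $x\in N_0\cap\Omega$, the set $V_0$ contains the ball of a fixed radius $\tau_0$ about $S(x)$. As $S(x)$ is a KKT point, it is the unique one in $V_0$ for $\pi=0$.

Take a finite subcover of $\Omega$ and let $\kappa$ be the largest $\kappa_0$. Choose $\rho$ so that $\rho\le\rho_0$ and $\kappa\rho\le\tau_0$ for every member of the subcover.

(ii) Let $G(x^*)=0$ and $R=\|x^*-x\|$. Strong convexity gives
$$0\ge G(x)-|\nabla G|(x)R+\tfrac\sigma2R^2\ge G(x)-|\nabla G|(x)^2/(2\sigma).$$

(iii) Since $f$ is $K$-Lipschitz,
$$K|\nabla G|(x)/L\ge\big(1-\sqrt{1-\sigma/L}\big)f(x)\ge\sigma f(x)/(2L).$$

(iv) Let $G(x^*)=0$, and let $T$ be the open convex cone of directions from $x^*$ into the interior of $\Omega$. For $h\in T$,
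$$G(x^*+th)/t^2\to\|DS(x^*)(h)\|^2\qquad(t\downarrow0).$$
The limit is therefore strongly convex on $T$. On some open ball in $T$, the map $DS(x^*)$ is linear. If $d>p$, this linear map has a nonzero kernel, and the limit is constant on a segment. This is a contradiction. $\square$

**Proof of Corollary 1.** We use the Sard theorem of Ioffe (2007): for a mapping into $\mathbb R^p$ with closed semialgebraic graph, the values at which metric regularity fails for some preimage form a set of dimension less than $p$. Apply it to $S$ restricted to $\Omega$, and take $y^*$ outside that set.

Near each point of $S^{-1}(y^*)$, there is then a constant $c$ such that
$$\operatorname{dist}(x,S^{-1}(y))\le c\|S(x)-y\|$$
for $x\in\Omega$ and $y$ near $y^*$. Taking $y=S(x)+t(y^*-S(x))$ and $t\downarrow0$ gives $|\nabla f|(x)\ge1/c$ wherever $f(x)>0$. By compactness, (5) holds for some $\sigma$ on a sublevel set $\{G\le c'\}$ with $c'>0$.

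Theorem 1(a) and the hypothesis give $G(x^k)\to0$. Now apply parts (b) and (c) from the first iterate in this sublevel set. Their proof uses $\bar x$ only as the starting point. $\square$

## Appendix B: Model-Targeted Attack by Basis Descent

**Input:** clean data $\bar x$, learner (2), target $y^*$, and the constants of Section 4.2. Set $x^0=\bar x$ and $k=0$.

1. Train on $x^k$. If $G(x^k)$ is small enough, return $x^k$.
2. List the bases at $(x^k,S(x^k))$ and their reference multipliers.
3. Solve (3) for each basis, discarding infeasible programs.
4. Take $\Delta x$ from a program of least value and set $x^{k+1}=x^k+\Delta x$.
5. Increase $k$ and return to step 1.

## Appendix C: Lower Bounds

Throughout this appendix, $\bar x=0$.

### C.1 Functions with a Hidden Root

Fix a smooth $\zeta:\mathbb R\to[0,1]$ that equals $1$ on $[-\frac12,\frac12]$ and has support in $(-1,1)$. Let $C_0\ge4$ bound $|\zeta'|$ and $|\zeta''|$. Put $l_0=1/(2C_0)$ and $l_{j+1}=l_j^2/2$. For signs $s_0,\dots,s_{D-1}$, define $o_0=0$, $o_{j+1}=o_j+s_jl_j^2$, $I_j=[o_j-l_j,o_j+l_j]$, and
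$$h_s(t)=t-\sum_{j<D}s_jl_j^2\,\zeta\big((t-o_j)/l_j\big).$$

The two candidates for $I_{j+1}$ are disjoint and lie in the middle half of $I_j$. So at each $t$, at most one summand has nonzero derivatives. Hence $h_s$ is a bijection of $[-1,1]$ with $\frac12\le h_s'\le\frac32$ and $|h_s''|\le C_0$. Also $|h_s(0)|=l_0^2$. Its root is $o_D$, and the $2^D$ roots are distinct.

Near a point $t\notin I_j$, the function $h_s$ depends only on $s_0,\dots,s_{j-1}$. If $t\in I_{j-1}$, then $t$ determines $s_0,\dots,s_{j-2}$. Consequently, as $s$ varies, $h_s$ has at most $2D+1$ different germs at any fixed $t$.

### C.2 Number of Retrainings

**Proof of Theorem 2(a).** We start with the second instance. Take $\Omega=[-1,1]$, $y^*=0$, $D=k+1$, and the learner $\min\frac12y^2-h_s(x)y$. Then $S=h_s$ and $\chi=O(1)$. When $x^j$ is named, choose $s_j$ so that $x^j\notin I_{j+1}$. Later signs do not affect the answer at $x^j$. Every named point lies outside $I_D$, so
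$$f(x^j)\ge l_D/2=(l_0/2)^{2^D},\qquad\text{while }0<G(\bar x)\le1.$$

For the first instance, let $\Phi(t)=1/(1+\exp(-t))$. Fix a smooth nondecreasing $\psi$ that is $0$ on $(-\infty,\frac12]$ and $1$ on $[1,\infty)$. Fix a smooth nonincreasing $\theta$ that is $0$ on $[-\frac12,\infty)$ and has derivative $-1$ on $(-\infty,-1]$. With $T=8(k+1)$ and $\xi_0=1$, define
$$H(\xi)=\frac T2+\sum_{i=1}^T\big[\theta(\xi_i)-\psi(\xi_{i-1})\Phi(\xi_i)\big].$$
The Hessian is tridiagonal with bounded entries, so $\|\nabla^2H\|=O(1)$. Also $\|\nabla H\|=O(\sqrt T)$. If $H(\xi)>0$, then some $\xi_j<1$, and the first such index satisfies $\partial_jH\le-\Phi'(1)$.

Let $Q$ have orthonormal rows $q_1,\dots,q_T\in\mathbb R^{2T}$, and put $h(x)=H(Qx)/\sqrt T$. Take the learner $\min\{\frac12y^2-h(x)y:y\ge0\}$ with target $0$, so that $f=\max\{h,0\}$. Let $\Omega$ be the ball of radius $R$ about $0$, with $R$ a large multiple of $\sqrt T$.

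Where $h>0$, the direction $q_j-2x/R^2$ is feasible, has norm at most $2$, and decreases $H(Qx)$ at rate at least $\Phi'(1)/2$. We may therefore take $\mu=\Phi'(1)/(4\sqrt T)$. The other constants are
$$K=O(1),\quad \kappa=\rho=1,\quad L_2=0,\quad M=O(T^{-1/2}),\quad f(0)\le\sqrt T/2.$$
Thus $\chi=O(T)$.

After $x^j$ is named, choose $q_{j+1}$ orthogonal to $x^0,\dots,x^j$ and to the earlier rows. At the end, choose the remaining rows orthogonal to all named points. Near $x^j$, the function $h$ depends only on $q_1,\dots,q_{j+1}$, so the answers are consistent. Finally,
$$H(Qx^j)\ge T/2-(j+1)\ge\tfrac34H(0),$$
which gives $G(x^j)\ge\frac9{16}G(\bar x)$. $\square$

### C.3 A Family of Linear Programs

Let $\Omega=[-1,1]^d$ and $a(x)=\|x\|_\infty$. We treat two cases together.

*Case I.* Fix $w\in\{\pm1\}^d$. Put $P=0$, $\gamma=4$ and $c(x)=\langle w,x\rangle/d$.

*Case II.* Take a satisfiable 3-CNF formula in which all $d$ variables occur, and split its clauses into $P$ nonempty groups. Let $T_j$ be the set of variables in group $j$. Let $\mathcal F_j$ contain the form $\phi(x)=|T_j|^{-1}\sum_{i\in T_j}w_ix_i$ for each $w\in\{\pm1\}^{T_j}$ that satisfies the group. Put $c_j=\max_{\phi\in\mathcal F_j}\phi$, $c=\min_jc_j$ and $\gamma=4d$.

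In both cases $|c|\le a$, and in Case II also $|c_j|\le a$. With $\alpha=1/(P+2)$, the learner is
$$\begin{aligned}
\min\quad&(2\gamma/\alpha)(y_0+\dots+y_P)-y_{P+1}\\
\text{s.t.}\quad&y_0\ge\pm\alpha x_i\quad(1\le i\le d),\qquad y_j\ge\alpha\phi(x)\quad(1\le j\le P,\ \phi\in\mathcal F_j),\\
&y_{P+1}\le1+y_0/\alpha,\\
&y_{P+1}\le1+(\gamma-1)y_0/\alpha-\gamma y_j/\alpha\quad(1\le j\le P).
\end{aligned}$$
In Case I, the last line is a single constraint with $c(x)$ in place of $y_j/\alpha$.

Under any perturbation with $\|v\|\le\frac12$, raising one of $y_0,\dots,y_P$ costs more than it can gain through $y_{P+1}$. So the unique solution puts these variables at their largest lower bounds, and $y_{P+1}$ at its least upper bound. Assumption B follows, with $\rho=\frac12$ and $K,\kappa=O(\gamma/\alpha)$. We also have $L_2=0$.

For the target $y^*=(\alpha,\dots,\alpha,0)$,
$$G=\tau^2+\alpha^2\Big[(1-a)^2+\sum_{j=1}^P(1-c_j)^2\Big],\qquad\tau=\min\{1+a,\ 1+(\gamma-1)a-\gamma c\}\ge0.$$
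The second expression attains the minimum exactly on the closed cone $\mathcal H=\{c\ge(1-2/\gamma)a\}$. Outside $\mathcal H$ we have $G\ge1$.

In Case II, let $x\in\mathcal H\setminus\{0\}$. Every form attaining some $c_j(x)$ has $w_ix_i>0$ throughout its support, since otherwise its value would be at most $(1-1/d)a$. Hence
$$x\in\mathcal H\setminus\{0\}\ \Longrightarrow\ \operatorname{sign}(x)\text{ satisfies the formula.}\tag{12}$$

**Lemma 3.** *In both cases, $|\nabla f|\ge1/(4d^2)$ at every point of $\Omega$ where $f>0$.*

*Proof.* Suppose first that $x\notin\mathcal H$, so $a>0$. Along $(1-t)x$, the derivative of $G$ at $t=0$ is at most
$$-2a+2\alpha^2(P+1)a\le-3a/2.$$
Since $G\le5$ and $\|x\|\le\sqrt d\,a$, we get $|\nabla f|(x)\ge1/(4\sqrt d)$.

Now let $x\in\mathcal H$. In Case I, take $x'=w$. In Case II, take $x'=\operatorname{sign}(x)$, or any satisfying assignment if $x=0$. Forms attaining $c$ and each $c_j$ at $x$ can be chosen to equal $1$ at $x'$. This gives $|x_i'-x_i|\le d(1-c)$ for every $i$. Since $\tau=1-c+(\gamma-1)(a-c)$,
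$$\|x'-x\|\le d^2(1-c)\le d^2\tau\le d^2f(x).$$
At $x_t=(1-t)x+tx'$, the same forms and convexity of $a$ give
$$c(x_t)\ge(1-t)c+t,\qquad c_j(x_t)\ge(1-t)c_j+t,\qquad a(x_t)\le(1-t)a+t.$$

On the region $c\le a\le1$, consider
$$q(a,c)=(1+(\gamma-1)a-\gamma c)^2+\alpha^2(1-a)^2.$$
Because $1+(\gamma-1)a-\gamma c\ge1-a\ge0$, this function is nondecreasing in $a$ and nonincreasing in $c$. It is also homogeneous of degree two in $(1-a,1-c)$. Therefore $G(x_t)\le(1-t)^2G(x)$, and $|\nabla f|(x)\ge d^{-2}$. $\square$

### C.4 Semi-derivative Methods and the Exponent

**Proof of Theorem 2(b).** Use Case I with $x$ replaced by $\xi(x)=(h_s(x_1),x_2,\dots,x_d)$. This bijection of the cube reduces slopes by a factor of at most $2$. The constants $K$, $\kappa$ and $M$ are absolute, so $\chi=O(d^4)$ for every $D$. Also $G(0)<2$.

Let $k=\lfloor\exp(d/8)/4\rfloor$, and fix the method's random bits. Run it for $k$ points against the mapping $(a(\xi)/2,\,1+a(\xi))$. This mapping does not depend on $w$, and it agrees with $S$ near any point with $\xi\notin\mathcal H$.

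By C.1, at most $k(2D+1)^k$ different points are named as $s$ varies. Choose $D$ so that this number is at most $2^D/4$. For uniformly random $s$, with probability at least $3/4$, no named point has $\xi=0$.

For fixed $\xi\ne0$ and uniformly random $w$, Hoeffding's inequality gives
$$\Pr\big[\langle w,\xi\rangle\ge d\|\xi\|_\infty/2\big]\le\exp(-d/8).$$
So, with probability at least $1/2$, every named point has $\xi\notin\mathcal H$. In that event, the run against the true $S$ is identical and $G\ge1$ throughout. Averaging over the random bits yields one pair $(s,w)$ with the stated property. $\square$

**Proof of Theorem 2(c).** By the sparsification lemma of Impagliazzo et al. (2001), the Exponential Time Hypothesis implies that, for some $\epsilon>0$, 3-SAT with $J$ clauses cannot be decided in time $O(2^{\epsilon J})$.

Fix $P$, and build Case II from a given formula, using groups of at most $\lceil J/P\rceil$ clauses. Reject at once if some group is unsatisfiable. Otherwise $p=P+2$ and $N\le8^{J/P}\operatorname{poly}(J)$.

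If the formula is satisfiable, Lemma 3 shows that this is an instance with $\chi=\operatorname{poly}(J)$ and known constants. Since $G(0)\le5/4$, a point with $G\le G(0)/2$ has $\tau<1$. It therefore lies in $\mathcal H\setminus\{0\}$, and (12) turns it into a satisfying assignment.

Run the supposed algorithm up to its time bound and check its output. This decides satisfiability in time $2^{3J\cdot o(p)/P}\operatorname{poly}(J)$. For a large enough fixed $P$, this is $O(2^{\epsilon J})$, a contradiction. $\square$
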